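# Gibbs-Based Information Criteria for Fully Trained Networks: A Sharp Width Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An information criterion estimates the population risk of a learned model from its training data. We determine the width at which such a criterion becomes possible for two-layer regression networks whose two layers are both drawn from the Gibbs posterior. The input distribution and the input dimension are unrestricted, and the model may be misspecified. Let $p$ be the width and $n$ the sample size. For bounded activations and Gaussian output weights, the leave-one-out criterion is consistent for every first-layer prior whenever $p/n\to\infty$. If $p/n$ is bounded, there are first-layer priors for which no function of the training data is uniformly consistent. For units with exponential tails, such as ReLU units with Gaussian weights, the threshold moves from $n$ to $n^2$. The positive result follows from an approximate convexity of information risk minimization, which holds even where the posterior is far from its Gaussian process limit. For arbitrary Gibbs posteriors and a Poisson sample size, we also express the mean squared error of Bayesian leave-one-out exactly in terms of the marginal likelihood.

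## 1 Introduction

The Akaike Information Criterion (AIC) estimates population risk by adding a parameter count to the training loss [2]. Its extension to singular models, WAIC, replaces the count by a posterior variance [3]. Both derivations fix the model and let the sample size grow, so neither covers over-parameterized networks.

Chen, Bu and Wornell [1] proposed to rebuild information criteria around the Gibbs algorithm. Their AIC uses the exact expression of the expected generalization error as a symmetrized KL information [4]. This penalty is valid in any dimension, but it depends on the unknown data distribution. Their over-parameterized analysis therefore concentrates on the Bayesian Information Criterion (BIC), and on the random feature (RF) model, whose first layer is frozen.

This leaves a basic question. When the features are learned and the posterior is not log-concave, can its population risk be estimated from the training data at all? We show that the answer depends on the width, and that more over-parameterization helps.

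Our contributions are as follows.

1. For any Gibbs posterior with a Poisson sample size, we compute the mean squared error of Bayesian leave-one-out exactly. This gives a necessary and sufficient condition for consistency (Theorem 1).
2. For fully trained two-layer networks, we prove a transport inequality for the posterior that holds for every data distribution with bounded labels (Theorem 2).
3. We deduce that leave-one-out is uniformly consistent when $p\gg n$ for bounded activations, and when $p\gg n^2$ for ReLU (Theorem 3).
4. We prove that below these widths there are priors for which no criterion is uniformly consistent, whatever its computational cost (Theorem 4).

**Related Work.** Bayesian leave-one-out is a standard method [5], and its relation to the marginal likelihood is studied in [6]. It is asymptotically equivalent to WAIC in fixed dimension [3]. The high-dimensional analyses we know concern linear or generalized linear models [7, 8, 9, 10]. That stability implies consistency of leave-one-out is classical [11]. The difficulty here is to prove stability.

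Wide Bayesian networks converge to Gaussian processes when $n$ is fixed [12]. At proportional width, statistical physics predicts a renormalized kernel [13], and condensation of a few hidden units has recently been reported [14]. Our lower bound uses one condensed unit that selects its feature as in the random energy model [15]. Gastpar et al. [16] prove limits on estimating the risk of learning algorithms in over-parameterized settings. Theorem 4 is a result of this kind for the Gibbs algorithm.

The proof of Theorem 2 uses Marton's sequential coupling [17] and random midpoints in product spaces, which appear in [18, 19]. Convexity in the distribution of the units is also the basis of mean-field analyses such as [20]. Those use the scaling $1/p$, under which the randomness of individual units averages out. Under the standard scaling $1/\sqrt p$ it remains of order one, and has to be controlled.

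## 2 Preliminaries

### 2.1 The Gibbs Algorithm and Information Risk Minimization

Let $S=(Z_1,\dots,Z_n)$ be i.i.d. from $P$, with $Z_i=(X_i,Y_i)$. We write $S_{-i}$ for the sample without $Z_i$, and $S+z$ for the sample with $z$ added. Given a loss $\ell$ and a prior $\pi$, define

$$
L_S(w)=\sum_{z\in S}\ell(w,z),\qquad F(S)=-\log\int e^{-L_S}\,d\pi,\qquad d\mu_S=e^{F(S)-L_S}\,d\pi .
$$

The posterior $\mu_S$ is the Gibbs algorithm of [1] with $\beta=n$. For the log-loss, $F(S)$ is the negative log marginal likelihood, and BIC approximates $F(S)/n$. We write $D$ for KL divergence.

**Lemma 1** ([21]). For every law $Q$ for which the terms are finite,

$$
\mathbb E_Q L_S+D(Q\|\pi)=F(S)+D(Q\|\mu_S).
$$

### 2.2 Rademacher Bounds

Let $\xi_i$ be independent uniform signs. For a class $\mathcal H$ of nonnegative functions, put

$$
\mathfrak R_m(\mathcal H)=\sup_{x_1,\dots,x_m}\mathbb E\sup_{h\in\mathcal H}\Big|\frac1m\sum_i\xi_ih(x_i)\Big|.
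$$

Let $Ph$ and $P_mh$ be the population mean and the mean over $m\ge2$ i.i.d. points. Outer expectations are understood where measurability requires them.

**Lemma 2.**

(a) ([22, Theorem 7]) If $\psi$ is 1-Lipschitz, then for any real functions $c,h_1,\dots,h_m$,

$$
\mathbb E\sup_\theta\Big[c(\theta)+\sum_i\xi_i\psi(h_i(\theta))\Big]\le \mathbb E\sup_\theta\Big[c(\theta)+\sum_i\xi_ih_i(\theta)\Big].
$$

(b) (Symmetrization and bounded differences.) We have $\mathbb E\sup_h(Ph-P_mh)\le2\mathfrak R_m$. For $t\ge1$, with probability at least $1-e^{-t}$, all $h\in\mathcal H$ satisfy

$$
P(h\wedge1)\le P_mh+C\big(\mathfrak R_m+\sqrt{t/m}\big).
$$

(c) ([23, Theorem 1], for the smooth loss $h^2/(1+h^2)$.) For $t\ge1$, with probability at least $1-e^{-t}$, all $h\in\mathcal H$ satisfy

$$
P(h^2\wedge1)\le C\big(P_mh^2+(\mathfrak R_m^2+1/m)\log^3m+t/m\big).
$$

## 3 A Gibbs-Based AIC from the Marginal Likelihood

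In this section the parameter space, prior and loss are arbitrary. The predictive loss of the posterior at $z$ is a first difference of $F$:

$$
h(S,z)=F(S+z)-F(S)=-\log\mathbb E_{\mu_S}e^{-\ell(w,z)} .
$$

Its population mean $G(S)=\int h(S,z)\,P(dz)$ is the quantity that WAIC estimates. The leave-one-out estimate of $G(S)$ is

$$
\widehat G=\frac1n\sum_i\big[F(S)-F(S_{-i})\big].
$$

Its error is governed by the second difference

$$
J(S,z,z')=h(S,z)-h(S+z',z)=\log\frac{\mathbb E_{\mu_S}e^{-\ell(w,z)-\ell(w,z')}}{\mathbb E_{\mu_S}e^{-\ell(w,z)}\;\mathbb E_{\mu_S}e^{-\ell(w,z')}} .
$$

To obtain an exact formula, in this section only, we let the number of samples be Poisson with mean $n$.

**Theorem 1** (proved in Appendix A). Let $Z,Z'\sim P$ be independent of each other and of $S$. Whenever the right side is finite,

$$
\mathbb E\big(\widehat G-G(S)\big)^2=\frac1n\,\mathbb E\,h(S,Z)^2+\mathbb E\,J(S,Z,Z')^2. \tag{1}
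$$

For uniformly bounded losses, $\widehat G$ is therefore consistent if and only if $J\to0$ in probability. Stability under the addition of one sample is necessary as well as sufficient.

Formula (1) is an instance of the Poisson Skorokhod isometry [24], and [25] gives a Gaussian counterpart. What is special to the Gibbs algorithm is that the influence of $z'$ on $z$ equals that of $z$ on $z'$. This makes the last term a square.

**Corollary 1** (proved in Appendix A). Let $\ell=-\log P(y|x;w)$ take values in $[0,B]$. Suppose that the labels are generated by a parameter drawn from $\pi$, independently of the inputs. Then for every $n_0>0$,

$$
\frac1{n_0}\int_{n_0}^{2n_0}\mathbb E\big(\widehat G-G(S)\big)^2\,dn\le\frac{2B(B+1)}{n_0}.
$$

Thus, when both the model and the prior are correct, leave-one-out works in any dimension at most sample sizes. Model selection also has to evaluate incorrect models, which we now consider.

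## 4 Criteria for Over-Parameterized Networks

### 4.1 Network Model

Let the input space be arbitrary, let $|Y|\le1$, and fix $\sigma>0$. Consider

$$
f_w(x)=\frac1{\sqrt p}\sum_{j=1}^p\phi(w_j,x),\qquad \pi=\nu^{\otimes p},\qquad \ell(w,z)=\frac{(y-f_w(x))^2}{2\sigma^2}.
$$

Here $w_j$ collects all the weights of unit $j$ and lies in a standard Borel space.

**Assumption 1.** There are $\alpha\in[1,2]$ and $K<\infty$ such that, for every $x$,

$$
\int\phi(u,x)\,\nu(du)=0,\qquad \int e^{|\phi(u,x)/K|^\alpha}\,\nu(du)\le2 .
$$

In the two main examples, the output weight $a\sim\mathcal N(0,1)$ is independent of the other weights.

- If $\phi=a\,\varphi(b,x)$ with $|\varphi|\le1$, then $\alpha=2$ and $K=2$ for every prior on $b$. This covers tanh and sigmoid units, with or without biases.
- If $\phi=a\,\mathrm{ReLU}(b^\top x)$ with $b\sim\mathcal N(0,I)$ and $\|x\|\le1$, then $\alpha=1$ and $K=2$ in every dimension.

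For a law $Q$ on the weights, let $Q^x$ be the law of $f_w(x)$. A *score* is a function $s(\rho,y)\in[0,1]$ that is 1-Lipschitz in the law $\rho$ for the Wasserstein distance $W_1$. The population risk and its leave-one-out criterion are

$$
R(S)=\mathbb E_{(X,Y)\sim P}\,s(\mu_S^X,Y),\qquad \mathrm{LOO}=\frac1n\sum_{i=1}^ns\big(\mu_{S_{-i}}^{X_i},Y_i\big).
$$

The criterion is a functional of one posterior, since $d\mu_{S_{-i}}\propto e^{\ell(w,Z_i)}d\mu_S$.

Write $[t]$ for $t$ clipped to $[-1,1]$. Our main example is the squared error of the clipped Gibbs predictor,

$$
s(\rho,y)=\frac14\int(y-[t])^2\,\rho(dt). \tag{2}
$$

After rescaling, the squared error of the clipped posterior mean and the truncated predictive log-loss are also scores. We set

$$
\varepsilon=\frac1n+\frac{n^{2/\alpha}}p .
$$

In Section 4.2 and its proofs, $n\ge4$, and constants depend only on $\sigma$ and $K$.

### 4.2 Consistency Above the Threshold

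Fix a constant $C_0$ with $\mathbb E_\pi\ell(w,z)\le C_0-1$ for all $z$, and let

$$
\mathcal Q=\{Q:\ dQ/d\pi\le e^{C_0n}\}.
$$

By Jensen's inequality, $\mathcal Q$ contains every posterior based on at most $n$ samples. The next theorem says that every near-minimizer of the information risk in $\mathcal Q$ makes nearly the same predictions as the posterior on new inputs.

**Theorem 2** (proved in Appendix B). Suppose Assumption 1 holds and $p\ge n^{2/\alpha}$. Let $T$ be an i.i.d. sample of size $m\in[n/2,n]$, and let $t\ge1$. Put

$$
\mathsf w_Q(x)=1\wedge W_1(Q^x,\mu_T^x),\qquad \mathcal E_Q=\frac{D(Q\|\mu_T)+t}{n}+\varepsilon .
$$

With probability at least $1-2e^{-t}$, every $Q\in\mathcal Q$ satisfies

$$
P\,\mathsf w_Q\le C\sqrt{\mathcal E_Q},\qquad P\,\mathsf w_Q^2\le C\,\mathcal E_Q\log^3n .
$$

*Sketch of Proof.* Couple a network drawn from $Q$ with one drawn from $\mu_T$, unit by unit, so that most units coincide. Form a third network by taking each unit from one of the two at random. Its output is the average of the two outputs, plus noise from the units that differ.

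Averaging lowers both the loss and the divergence from the prior. After part of this gain is used to absorb the noise, the remaining cost is $O(n\varepsilon)$. Since $\mu_T$ minimizes the information risk, the two networks must be close on the training inputs. The gain in divergence also confines their difference to a class of small Rademacher complexity, so they are close on new inputs. ∎

**Theorem 3** (proved in Appendix C). Suppose Assumption 1 holds. For every data distribution and every score,

$$
\mathbb E\big(\mathrm{LOO}-R(S)\big)^2\le C\min\big\{\sqrt\varepsilon,\ \varepsilon\log^6n\big\}. \tag{3}
$$

If $T$ consists of the first $n-k$ samples, with $1\le k\le n/2$, then

$$
\mathbb E|R(S)-R(T)|\le C\sqrt{\frac{k\log^3n}{n}+\varepsilon}. \tag{4}
$$

For the score (2), let $r(w)=\frac14\mathbb E_P(Y-[f_w(X)])^2$ be the risk of a single network. A draw $W\sim\mu_S$ satisfies

$$
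\mathbb E|r(W)-R(S)|\le C\sqrt\varepsilon. \tag{5}
$$

**Remark 1.** Suppose that $\mathbb E|f_W(X)|^3$ stays bounded for a fresh input $X$, at sample sizes $n-1$ and $n$. Apply (3) to the rescaled loss $(y-t)^2\wedge M$, and then let $M\to\infty$. This gives consistency in $L^1$ for the unclipped risk considered in [1], whenever $\varepsilon\to0$.

**Remark 2.** The posterior in Theorem 3 need not be close to that of the limiting Gaussian process. Take $Y=1$ and $\phi=ab$, where $b$ is Bernoulli with mean $n^{-2}$. The limiting kernel equals $n^{-2}$, so the Gaussian process predicts $o(1)$.

For the network, consider the event that $b_j=1$ exactly for $j\le\lceil\sqrt p\rceil$. Restricting the marginal likelihood to this event gives $F(S)=O(\sqrt p\log n)$ for $p\le n^2$. By Lemma 1, the network predicts $1+o(1)$ in probability throughout the range $n\ll p\ll n^2/\log^2n$.

### 4.3 Impossibility Below the Threshold

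**Theorem 4** (proved in Appendix D). Fix $\sigma>0$, $\alpha\in[1,2]$ and $C_*<\infty$. There are $c>0$ and $K<\infty$ such that the following holds for all large $n$ and all $p\le C_*n^{2/\alpha}$.

There is a two-layer network with standard Gaussian output weights, satisfying Assumption 1, such that for the score (2),

$$
\inf_{\widehat R}\ \sup_P\ \mathbb P\big(|\widehat R(S)-R(S)|\ge c\big)\ge c .
$$

The infimum is over all estimators, which may be randomized and may know the network and its prior. For $\alpha=2$, the activation can be taken bounded by one, with $K=2$.

Theorems 3 and 4 together give our main conclusion.

**Corollary 2.** Fix $\alpha\in[1,2]$, a sequence of widths $p_n$, and the score (2). Consider all sequences of networks of these widths that satisfy Assumption 1 with bounded $K$. The following are equivalent.

1. For each such sequence, some criterion estimates $R(S)$ consistently, uniformly over $P$.
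2. For each such sequence, $\mathrm{LOO}$ estimates $R(S)$ consistently, uniformly over $P$.
3. $p_n/n^{2/\alpha}\to\infty$.

## 5 Discussion

**Learned and frozen features.** An RF model with features bounded by one and Gaussian output weights has a Gaussian prior on functions. This prior is a normalized sum of arbitrarily many independent copies of itself. Theorem 3 therefore applies with $p\to\infty$, and gives mean squared error $O(n^{-1}\log^6n)$ for any number of features. The obstruction in Theorem 4 comes from learning the first layer.

**Double descent.** By (4), above the threshold the risk cannot change by a constant within a window of $o(n/\log^3n)$ samples. This excludes narrow sample-wise peaks and abrupt drops. It does not imply that the learning curve is monotone.

**Limitations.** The threshold is sharp over the class of priors in Assumption 1. The example in Theorem 4 has a sparse first-layer prior and an input dimension exponential in $n$. Particular priors, including the isotropic Gaussian, may admit criteria at smaller widths. We do not determine the optimal dependence of the error on $n^{2/\alpha}/p$. Each unit may itself be a deep subnetwork, but deep fully connected networks are not covered.

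## A Proofs of Theorem 1 and Corollary 1

Write $h=h(S,Z)$, $h'=h(S,Z')$ and $J=J(S,Z,Z')$. Since $J$ is symmetric,

$$
h(S+Z',Z)=h-J,\qquad h(S+Z,Z')=h'-J.
$$

The Mecke formula [24] states that $\mathbb E\sum_i\Psi(S_{-i},Z_i)=n\,\mathbb E\Psi(S,Z)$ for integrable $\Psi$. Applying it once to single sums, and twice to sums over distinct pairs, gives

$$
\mathbb E\widehat G^2=\frac1n\mathbb Eh^2+\mathbb E(h-J)(h'-J),\qquad \mathbb EG^2=\mathbb Ehh',
$$

$$
\mathbb E\widehat GG=\mathbb Eh(h'-J)=\mathbb Eh'(h-J).
$$

All terms are integrable because $h,J\in L^2$. Expanding $\mathbb E(\widehat G-G)^2$ gives (1). ∎

For the corollary, we apply (1) conditionally on the true parameter and then average. We bound the last term by the telescoping argument behind the pinning lemma [26].

Given $S,X,X'$, the pair $(Y,Y')$ follows the joint posterior predictive law. Hence $\mathbb Ee^{-J}=1$. Since $0\le h\le B$, we have $|J|\le B$, and so $e^{-J}-1+J\ge J^2/(2+B)$. It follows that $\mathbb EJ^2\le(2+B)\mathbb EJ$.

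Differentiating in the Poisson mean gives

$$
\frac d{dn}\mathbb EG(S)=\mathbb E[G(S+Z')-G(S)]=-\mathbb EJ .
$$

As $0\le G\le B$, we obtain $\int_0^\infty\mathbb EJ^2\,dn\le B(2+B)$. The first term of (1) is at most $B^2/n_0$ for $n\ge n_0$, which completes the proof. ∎

## B Proof of Theorem 2

### B.1 The Coupling

Let $Q,Q'\in\mathcal Q$. We construct $w\sim Q$ and $w'\sim Q'$ one unit at a time. Let $q_j$ be the $\nu$-density of the conditional law of $w_j$ given $w_{<j}$ under $Q$. Define $q_j'$ in the same way from $Q'$ and $w'_{<j}$.

Given both pasts, draw $(w_j,w'_j)$ from a maximal coupling of $q_j$ and $q'_j$. On the event $w_j\ne w_j'$, the two coordinates then have sub-densities $(q_j-q'_j)_+$ and $(q'_j-q_j)_+$. We write $\widehat{\mathbb E}$ for expectation over this construction.

For densities $q,q'$, put

$$
\bar q=\frac{q+q'}2,\qquad \Delta(q,q')=\int\frac{(q-q')^2}{\bar q}\,d\nu,\qquad H(q)=\int q\log q\,d\nu .
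$$

Let $\Delta_j=\Delta(q_j,q_j')$ and $\mathcal T=\widehat{\mathbb E}\sum_j\Delta_j$, so that $\mathcal T\le4p$.

The inequality $(1+r)\log(1+r)+(1-r)\log(1-r)\ge r^2$ on $[-1,1]$ gives

$$
H(\bar q)\le\tfrac12H(q)+\tfrac12H(q')-\tfrac18\Delta(q,q').
$$

By the chain rule for KL divergence,

$$
\widehat{\mathbb E}\sum_jH(\bar q_j)\le\frac12D(Q\|\pi)+\frac12D(Q'\|\pi)-\frac{\mathcal T}8\le C_0n. \tag{6}
$$

The following inequality will be used twice.

**Lemma 3.** If $h,\chi\ge0$ and $h\le M\chi$, then

$$
\int h|q-q'|\,d\nu\le\Big(e\,\Delta(q,q')\int h^2e^\chi\,d\nu\Big)^{1/2}+2MH(\bar q).
$$

*Proof.* On the set $\{\bar q\le e^{1+\chi}\}$, use the Cauchy–Schwarz inequality. On its complement, $\chi\le\log\bar q-1$, so

$$
h|q-q'|\le2M\bar q\chi\le2M(\bar q\log\bar q-\bar q+1).
$$

The last bracket is nonnegative everywhere and has integral $H(\bar q)$. ∎

Define the difference of the two networks, its predictable part, and its expected quadratic variation:

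$$
g(x)=f_w(x)-f_{w'}(x),\qquad \bar g(x)=\frac1{\sqrt p}\sum_j\int\phi(u,x)(q_j-q_j')\,d\nu,
$$

$$
V(x)=\frac1p\,\widehat{\mathbb E}\sum_j\big(\phi(w_j,x)-\phi(w_j',x)\big)^2 .
$$

Since $g(x)-\bar g(x)$ is a sum of martingale differences,

$$
\widehat{\mathbb E}\big(g(x)-\bar g(x)\big)^2\le V(x). \tag{7}
$$

**Lemma 4.** For every $\delta>0$ and every $x$, we have $V(x)\le\delta\mathcal T/n+C_\delta\,\varepsilon$.

*Proof.* Write $\phi=\phi(\cdot,x)$. The maximal coupling gives

$$
V(x)\le\frac2p\,\widehat{\mathbb E}\sum_j\int\phi^2|q_j-q_j'|\,d\nu .
$$

Let $\chi=\frac12|\phi/K|^\alpha$. By Assumption 1, $\int(\phi^2+\phi^4)e^\chi d\nu\le C$. Split $\phi^2=h_1+h_2$, where $h_1=\phi^2\mathbf 1\{\chi\le(C_0+1)n\}$.

Then $h_1\le Cn^{2/\alpha-1}\chi$. By Lemma 3, Cauchy–Schwarz and (6), the contribution of $h_1$ is at most

$$
C\sqrt{\mathcal T/p}+Cn^{2/\alpha}/p .
$$

For $h_2$, membership in $\mathcal Q$ gives

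$$
\widehat{\mathbb E}\int h_2(q_j+q_j')\,d\nu\le2e^{C_0n}\int h_2\,d\nu\le Ce^{-n}.
$$

Finally, $C\sqrt{\mathcal T/p}\le\delta\mathcal T/n+C_\delta n/p$, and $n/p\le\varepsilon$. ∎

### B.2 Approximate Convexity

**Lemma 5.** Let $T$ be any sample of size at most $n$, and take $Q'=\mu_T$. Then

$$
\mathcal T+\sum_{(x,y)\in T}\widehat{\mathbb E}\,g(x)^2\le C\big(D(Q\|\mu_T)+n\varepsilon\big).
$$

*Proof.* Let $\tilde w_j$ equal $w_j$ or $w'_j$ according to independent fair coins, and let $\tilde Q$ be the law of $\tilde w$. Given all earlier coordinates and coins, $\tilde w_j$ has density $\bar q_j$. The chain rule and the convexity of $H$ give

$$
D(\tilde Q\|\pi)\le\widehat{\mathbb E}\sum_jH(\bar q_j).
$$

Given $(w,w')$, the output $f_{\tilde w}(x)$ has mean $\frac12(f_w(x)+f_{w'}(x))$. Its conditional variance has expectation $V(x)/4$. Since the loss is quadratic,

$$
\mathbb E_{\tilde Q}L_T=\frac12\mathbb E_QL_T+\frac12\mathbb E_{\mu_T}L_T-\frac1{8\sigma^2}\sum_{(x,y)\in T}\big(\widehat{\mathbb E}g(x)^2-V(x)\big).
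$$

Add these two relations, and use (6) and Lemma 1. This gives

$$
0\le D(\tilde Q\|\mu_T)\le\frac12D(Q\|\mu_T)-\frac{\mathcal T}8-\frac1{8\sigma^2}\sum_{(x,y)\in T}\big(\widehat{\mathbb E}g(x)^2-V(x)\big).
$$

By Lemma 4 with $\delta=\sigma^2/2$, the terms containing $V$ contribute at most $\mathcal T/16+Cn\varepsilon$. ∎

### B.3 Complexity of the Difference

Put $\Gamma_{Q,Q'}(x)=\widehat{\mathbb E}|\bar g(x)|$, and define the deterministic classes

$$
\mathcal H_r=\{\Gamma_{Q,Q'}:\ Q,Q'\in\mathcal Q,\ \mathcal T\le nr^2\}.
$$

**Lemma 6.** If $r\ge\sqrt\varepsilon$ and $n/2\le m\le n$, then $\mathfrak R_m(\mathcal H_r)\le Cr$.

*Proof.* Fix $x_1,\dots,x_m$ and set

$$
\Xi(u)=\frac1{\sqrt m}\sum_i\xi_i\phi(u,x_i),\qquad A(u)^2=\frac1m\sum_i\phi(u,x_i)^2,\qquad \zeta=\Xi/A,
$$

with $\zeta=0$ where $A=0$. For each $u$, we have $|\zeta|\le\sqrt n$ and $\mathbb E_\xi e^{\zeta^2/4}\le\sqrt2$.

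Jensen's inequality and Assumption 1 give $\int A^kd\nu\le(Ck)^{k/\alpha}$ for all real $k\ge2$. Thus $\int e^{cA^\alpha}d\nu\le C$ for some $c>0$. For a small enough constant $c'>0$, the quantities

$$
\chi=c'(A^\alpha+\zeta^2),\qquad U=\int\Xi^2e^\chi\,d\nu
$$

therefore satisfy $\mathbb E_\xi U\le C$. The weighted arithmetic–geometric mean inequality gives

$$
|\Xi|\le n^{1/\alpha-1/2}A|\zeta|^{2-2/\alpha}\le n^{1/\alpha-1/2}(A^\alpha+\zeta^2).
$$

Now let $\mathbf q=(q_j,q_j')_{j\le p}$ be any array of densities with finite $H(\bar q_j)$, and form $\bar g$ from it. Lemma 3 with $h=|\Xi|$ yields

$$
\frac1m\sum_i\xi_i\bar g(x_i)=\frac1{\sqrt{mp}}\sum_j\int\Xi\,(q_j-q_j')\,d\nu\le C\Big(\frac Un\sum_j\Delta_j\Big)^{1/2}+\frac{C\sqrt\varepsilon}n\sum_jH(\bar q_j).
$$

The right side is at most $CrU+\mathrm{pen}(\mathbf q)$, where

$$
\mathrm{pen}(\mathbf q)=\frac C{nr}\sum_j\Delta_j+\frac{C\sqrt\varepsilon}n\sum_jH(\bar q_j)
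$$

does not depend on the signs. Lemma 2(a) with $\psi=|\cdot|$ then gives

$$
\mathbb E_\xi\sup_{\mathbf q}\Big[\frac1m\sum_i\xi_i|\bar g(x_i)|-\mathrm{pen}(\mathbf q)\Big]\le Cr .
$$

Each member of $\mathcal H_r$ is an average of $|\bar g|$ over random arrays, and $\widehat{\mathbb E}\,\mathrm{pen}\le Cr$ by (6). Hence

$$
\mathbb E_\xi\sup_{\Gamma\in\mathcal H_r}\frac1m\sum_i\xi_i\Gamma(x_i)\le Cr.
$$

Since $0\in\mathcal H_r$, inserting an absolute value costs at most a factor of two. ∎

### B.4 Conclusion

For $k\ge0$, let $r_k=2^k\sqrt\varepsilon$. Apply Lemma 2(b) and (c) to $\mathcal H_{r_k}$, with $t+k+1$ in place of $t$. Note that $(k+1)/n\le r_k^2$. By Lemma 6 and a union bound, with probability at least $1-2e^{-t}$, all $k$ and all $\Gamma\in\mathcal H_{r_k}$ satisfy

$$
\begin{aligned}
P(\Gamma\wedge1)&\le P_m\Gamma+C\big(r_k+\sqrt{t/n}\big),\\
P(\Gamma^2\wedge1)&\le C\big(P_m\Gamma^2+r_k^2\log^3n+t/n\big).
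\end{aligned}\tag{8}
$$

Given $Q$, let $\Gamma=\Gamma_{Q,\mu_T}$, and take the least $k$ with $\mathcal T\le nr_k^2$. Lemmas 4 and 5, together with (7), show that

$$
r_k^2+\sup_xV(x)+P_m\Gamma^2\le C\mathcal E_Q .
$$

By (7) again,

$$
W_1(Q^x,\mu_T^x)\le\widehat{\mathbb E}|g(x)|\le\Gamma(x)+\sqrt{V(x)}.
$$

Both claims now follow from (8). ∎

## C Proof of Theorem 3

Scores lie in $[0,1]$, so we may assume that $p\ge n^{2/\alpha}$. Then $\varepsilon\le2$. Let $T$ be an i.i.d. sample of size $m\in[n/2,n-1]$, and let $Z\sim P$ be independent of it.

**Step 1: the cost of one sample.** Let $M(x)=\mathbb E_{\mu_T}|f_w(x)|$. By Markov's inequality, $|f_w(x)|\le2M(x)$ with posterior probability at least $1/2$. Since $\ell\ge0$,

$$
D(\mu_{T+z}\|\mu_T)\le h(T,z)\le C(1+M(x))^2. \tag{9}
$$

To bound $M$, apply Lemma 5 with $Q=\pi$. Here

$$
D(\pi\|\mu_T)=\mathbb E_\pi L_T-F(T)\le C_0n .
$$

With Lemma 4 and (7), this shows that $\Gamma=\Gamma_{\pi,\mu_T}$ belongs to $\mathcal H_C$ and satisfies $P_m\Gamma^2\le C$. Since $\mathbb E_\pi f_w(x)^2\le C$, it also gives $M\le C+\Gamma$.

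Lemma 2(b) and Lemma 6 now give $\mathbb E\,P\Gamma\le C$. Lemma 2(c), applied to $n^{-1/2}\mathcal H_C$ and integrated over $t$, gives $\mathbb E\,P(\Gamma^2\wedge n)\le C\log^3n$. By (9),

$$
\mathbb E\sqrt{h(T,Z)}\le C,\qquad \mathbb E\big[h(T,Z)\wedge n\big]\le C\log^3n. \tag{10}
$$

**Step 2: stability.** By Theorem 2, there is a random $t(T)$ with $\mathbb E\,t(T)\le C$ for which both of its inequalities hold simultaneously for all $Q\in\mathcal Q$. Take $Q=\mu_{T+Z}$. Using (9), (10) and $\mathsf w_Q\le1$, we obtain

$$
\mathbb E\,P\mathsf w_Q\le C\sqrt\varepsilon,\qquad \mathbb E\,P\mathsf w_Q^2\le C\varepsilon\log^6n .
$$

For another independent sample $(X',Y')$, it follows that

$$
\mathbb E\big(s(\mu_{T+Z}^{X'},Y')-s(\mu_T^{X'},Y')\big)^2\le\kappa,\qquad \kappa=C\min\{\sqrt\varepsilon,\varepsilon\log^6n\}. \tag{11}
$$

**Step 3: the criterion.** Put $e_i=s(\mu_{S_{-i}}^{X_i},Y_i)-R(S_{-i})$. This variable has mean zero given $S_{-i}$. Let $T=(Z_3,\dots,Z_n)$, and put $e_i^0=s(\mu_T^{X_i},Y_i)-R(T)$ for $i=1,2$.

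Integrating over $Z_1$ or $Z_2$ shows that $\mathbb Ee_1^0e_2=\mathbb Ee_1e_2^0=\mathbb Ee_1^0e_2^0=0$. Therefore

$$
\mathbb Ee_1e_2=\mathbb E(e_1-e_1^0)(e_2-e_2^0)\le\kappa .
$$

The last step uses Cauchy–Schwarz and (11), since $e_i-e_i^0$ is a conditionally centered difference of scores.

Thus $\mathbb E(\frac1n\sum_ie_i)^2\le1/n+\kappa$. By (11) and Jensen's inequality, $\mathbb E(R(S_{-i})-R(S))^2\le\kappa$. These two bounds prove (3).

**Step 4: removing $k$ samples.** For $T$ as in (4), we have $D(\mu_S\|\mu_T)\le F(S)-F(T)$. The right side is a sum of $k$ nonnegative one-sample increments. By (10),

$$
\mathbb E\big[D(\mu_S\|\mu_T)\wedge n\big]\le Ck\log^3n .
$$

The first inequality of Theorem 2 with $Q=\mu_S$, followed by Jensen's inequality, proves (4).

**Step 5: a single draw.** Let $\eta(w)=\operatorname{sign}(r(w)-R(S))$, and define $Q$ by

$$
\frac{dQ}{d\mu_S}=1+\frac12\big(\eta-\mathbb E_{\mu_S}\eta\big)\in[0,2].
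$$

Since $d\mu_S/d\pi\le e^{(C_0-1)n}$, we have $Q\in\mathcal Q$. Also $D(Q\|\mu_S)\le\log2$, and

$$
\tfrac12\,\mathbb E_{\mu_S}|r-R(S)|=\mathbb E_Qr-R(S)\le P\,\mathsf w_Q .
$$

Theorem 2 with $T=S$ proves (5). ∎

## D Proof of Theorem 4

Constants in this appendix may depend on $\sigma$, $\alpha$ and $C_*$. All asymptotic statements are uniform in $1\le p\le C_*n^{2/\alpha}$.

**Step 1: the network.** Put

$$
B=n^{1/\alpha-1/2},\qquad \tau=\frac{\sigma^2p}{nB^2}\le\bar\tau:=\sigma^2C_*,\qquad \omega=\exp\Big(-\frac n{2\sigma^2(3/2+\tau)}\Big).
$$

Note that $\tau\ge\sigma^2/n^2$. The inputs lie in $\{0,1\}^d$, with $d$ chosen in Step 3, and $Y=1$.

Let $\phi=a\,\mathrm{ReLU}(b^\top x)$ with $a\sim\mathcal N(0,1)$. With probability $1/(1+\omega)$, let $b=0$. Otherwise the unit is *active*, and $b$ is $B$ times a uniformly chosen coordinate vector.

Since $|aB|^\alpha\le a^2+n$,

$$
\int e^{|\phi/K|^\alpha}d\nu\le1+\omega\,e^{n/K^\alpha}\,\mathbb Ee^{a^2/K^\alpha}.
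$$

This is at most 2 for a large constant $K$ and all large $n$, so Assumption 1 holds. If $\alpha=2$, then $B=1$. In that case any activation with values $0$ at $0$ and $1$ at $1$ gives the same model, and $K=2$ suffices.

**Step 2: posterior weights.** Suppose $k\ge1$ units are active and read coordinates $l_1,\dots,l_k$. Then $f=\sum_jc_jx_{l_j}$, with independent $c_j\sim\mathcal N(0,\sigma^2/(n\tau))$. Integrating out the $c_j$ bounds the likelihood, relative to that of $f=0$, by

$$
\exp\Big(\frac n{2\sigma^2}\max_c\big[2P_nf-P_nf^2-\tau\|c\|^2\big]\Big)\le\exp\Big(\frac n{2\sigma^2}\cdot\frac k{k+\tau}\Big).
$$

Here we used $P_nf^2\ge(P_nf)^2$ and $(P_nf)^2\le k\|c\|^2$.

Give the configuration with no active unit weight 1. All configurations with at least two active units then have total weight at most

$$
\sum_{k\ge2}\Big(p\,\omega\exp\frac n{2\sigma^2(2+\tau)}\Big)^k=o(1). \tag{12}
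$$

Let $N_l$ be the number of training inputs with $x_l=1$. The configurations with exactly one active unit, reading coordinate $l$, have total weight $(p\omega/d)\Lambda(N_l/n)$, where

$$
\Lambda(v)=\Big(1+\frac v\tau\Big)^{-1/2}\exp\Big(\frac n{2\sigma^2}\cdot\frac{v^2}{v+\tau}\Big).
$$

Choose $v_*\in(1/2,1)$ with $v_*^2>(1+\bar\tau)/(5/4+\bar\tau)$. Set

$$
N_*=\lceil v_*n\rceil,\qquad v_0=\frac{N_*}n,\qquad \gamma=\frac{v_*}{2\sigma^2(1+\bar\tau)} .
$$

Then $v_0^2/(v_0+\tau)\ge1/(5/4+\tau)$. Hence, for some $c_1>0$ and all large $n$,

$$
p\,\omega\,\Lambda(v_0)\ge e^{c_1n}. \tag{13}
$$

For $v\le v_0$, we have $v^2/(v+\tau)\le vv_0/(v_0+\tau)$. For integers $0\le j\le N_*$, this gives

$$
\frac{\Lambda(v_0-j/n)}{\Lambda(v_0)}\le C(1+j)e^{-\gamma j}. \tag{14}
$$

Indeed, the ratio of the prefactors is at most $\sqrt{1+j}$ for $j<N_*$, and is $O(n)$ for $j=N_*$.

**Step 3: the data distributions.** Choose constants $\theta_1<\theta_2<v_*$. Take them close enough to $v_*$ that, for $t=1,2$,

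$$
1<\frac{v_*(1-\theta_t)}{(1-v_*)\theta_t}<e^{\gamma/2},\qquad D\big(\mathrm{Ber}(v_*)\|\mathrm{Ber}(\theta_t)\big)<\frac{c_1}2 .
$$

Let $b_t$ be the mass function of $\mathrm{Bin}(n,\theta_t)$. The ratio $b_t(k-1)/b_t(k)$ increases with $k$. So for large $n$,

$$
b_t(N_*-j)\le e^{\gamma j/2}b_t(N_*),\qquad \sum_{k\ge N_*}b_t(k)\le Cb_t(N_*).
$$

Put $d_t=\lceil1/b_t(N_*)\rceil$ and $d=d_1+d_2$. Then $d_tb_t(N_*)\in[1,2]$. By Stirling's formula, $d\to\infty$ and $d\le e^{c_1n/2}$ for large $n$.

Draw a data distribution $P$ at random as follows. Give each coordinate, independently, type $t$ with probability $d_t/d$. Under $P$ the coordinates are independent, and those of type $t$ are $\mathrm{Ber}(\theta_t)$. The network and its prior do not depend on the types.

After averaging over the types, the counts $N_l$ are i.i.d., and

$$
\mathbb P(N_l=N_*)\ge\frac2d,\qquad \mathbb P(N_l\ge N_*)\le\frac Cd,\qquad \mathbb P(N_l=N_*-j)\le\frac{4e^{\gamma j/2}}d. \tag{15}
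$$

**Step 4: one coordinate receives constant posterior mass.** Consider the event that one coordinate $l^*$ has count $N_*$ and all others have smaller counts. By (15), its probability is at least $2(1-C/d)^d$, which is bounded below.

Conditionally on this event, (14) and (15) give

$$
\mathbb E\sum_{l\ne l^*}\frac{\Lambda(N_l/n)}{\Lambda(v_0)}\le C\sum_{j\ge1}(1+j)e^{-\gamma j/2}\le C .
$$

By (13), the weight attached to $l^*$ tends to infinity. Combine this with (12) and Markov's inequality. We obtain an event $\mathcal A$, determined by $S$ and of probability at least $c_2>0$, with the following property. On $\mathcal A$, the posterior gives mass at least $c_3>0$ to networks with exactly one active unit, reading $l^*$.

**Step 5: the type of that coordinate cannot be inferred.** Fix $S\in\mathcal A$. Given $S$, the types are independent. The odds of type 1 against type 2 for $l^*$ are

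$$
\frac{d_1b_1(N_*)}{d_2b_2(N_*)}\in[1/2,2].
$$

Condition also on all the other types, and compare the two possible values of $R(S)$. The posterior $\mu_S$ is the same in both cases.

Networks that do not read $l^*$ have the same risk in both cases. Networks with at least two active units have posterior mass $o(1)$, by (12). The remaining networks are $f=cx_{l^*}$. Their risk under type $t$ is

$$
\tfrac14\big(1-\theta_t+\theta_t(1-[c])^2\big),
$$

and the conditional posterior of their coefficient is

$$
c\sim\mathcal N\Big(\frac{v_0}{v_0+\tau},\ \frac{\sigma^2}{n(v_0+\tau)}\Big).
$$

The mean lies in $[v_*/(1+\bar\tau),1]$ and the variance tends to zero. Hence $1-\mathbb E(1-[c])^2$ is bounded below by a positive constant. The two values of $R(S)$ therefore differ by at least some $c_4>0$.

Each value has conditional probability at least $1/3$. So every estimator errs by at least $c_4/2$ with probability at least $c_2/3$, on average over the random distribution $P$. The same bound then holds for at least one fixed $P$. ∎
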